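# TWO-SIDED STABILITY ESTIMATES FOR STOCHASTIC PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

We consider convex two-stage programs with complete linear recourse in which only the right-hand side is random. Its distribution is arbitrary, apart from having a mean. Up to constants depending only on the second stage, we determine how much probability must be moved, and how far, to make a given decision optimal. This yields a two-sided formula in every Wasserstein metric of finite order. If the first stage is linear and the solution set is nonempty and bounded, one growth function of the unperturbed objective governs stability in the Wasserstein, bounded Lipschitz, Prokhorov and total variation metrics. For each such problem, growth conditions turn out to be necessary as well as sufficient for Hölder stability.

*Key words.* Stochastic programs with recourse, quantitative stability, probability metrics, growth conditions, backward error.

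**1. Introduction.** This paper determines how sensitive the optimal decisions of a given recourse problem are to its distribution. The model is that of Römisch and Schultz [11]:

$$(1.1)\qquad P(\mu)\qquad \min\{G_\mu(x):=g(x)+Q_\mu(Ax):\ x\in C\},$$

$$(1.2)\qquad Q_\mu(\chi)=\int_{\mathbb R^s}h(z-\chi)\,\mu(dz),$$

$$(1.3)\qquad h(t)=\min\{q^Ty:\ Wy=t,\ y\ge0\}.$$

The function $g$ is finite and convex on $\mathbb R^m$, the set $C$ is nonempty, closed and convex, and $A$, $W$, $q$ are deterministic. The vector $Ax\in\mathbb R^s$ is called the tender. Our standing assumptions are:

(A1) $\{Wy:y\ge0\}=\mathbb R^s$.

(A2) $D:=\{u:W^Tu\le q\}$ is nonempty.

(A3) $\mu$ belongs to the set $M_1$ of Borel probability measures on $\mathbb R^s$ with finite first moment.

We write $\varphi(\mu)$ for the optimal value and $\psi(\mu)$ for the solution set. The first stage is called *linear* if $g(x)=\langle c,x\rangle$ and $C=\{x:Bx\le b\}$.

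It was shown in [11] that strong convexity of $Q_\mu$ makes optimal tenders Hölder continuous, with exponent $1/2$, in the Wasserstein metric $\mathbf W_1$. For a linear first stage the same holds for solution sets. Later work supplied further criteria for strong convexity [14], risk-averse versions [3], and Lipschitz estimates in other distances [12], [15]. The general theory [10] bounds the displacement of solutions by an inverse growth function, and [13] treats approximate solutions. These are upper bounds, and their sharpness has been discussed through examples. They leave open whether the hypotheses are needed, and what the true modulus of continuity of a given problem is.

We answer both questions for (1.1), up to constant factors. In §2 we fix a decision $x$ and ask which perturbations of $\mu$ make it optimal. For each multiplier at $x$, Theorem 2.3 gives a lower bound on the mass that must travel farther than $\rho$. It also constructs one perturbation that attains this bound, up to constants, for all $\rho$ simultaneously. Only (A1)–(A3) are used. It follows that strong convexity is equivalent to a uniform version of the estimate in [11].

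In §3 the first stage is linear and $\psi(\mu)$ is nonempty and bounded. Let $r\sigma(r)$ be the least excess cost at distance $r$ from $\psi(\mu)$. Up to constants, and as long as $\sigma$ is small, Theorem 3.1 says:

*To move an optimal solution by $r$, it is necessary and sufficient to move probability mass $\sigma(r)$ over a distance $r$.*

This settles the modulus of continuity in the usual coupling metrics together. In particular, we characterize the problems for which the conclusion of [11, Theorem 2.4] holds. Examples show that the characterization by growth fails for nonlinear first stages and for random recourse costs. Our constants are Hoffman constants and can be large.

Some ingredients have a history. The least transport cost of making a decision optimal is the Wasserstein profile function, introduced for statistical purposes by Blanchet, Kang and Murthy [2]. The exchange arguments below descend from proximity theory [4], [8]. Proximity bounds independent of the number of scenarios, akin to Lemma 2.2, were obtained for stochastic integer programs in [5]. The passage between growth and small subgradients in §3 is standard (cf. [1]). To our knowledge, the matching perturbations and the resulting two-sided estimates are new.

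**2. Stability analysis.** Norms are Euclidean, $d(x,S)$ is the distance from $x$ to $S$, and $\inf\emptyset=+\infty$. A *coupling* of $\mu$ and $\nu$ is a pair $(Z,Z')$ of random vectors with these distributions. For $1\le p<\infty$, let

$$\mathbf W_p(\mu,\nu):=\inf\big(\mathbb E\|Z-Z'\|^p\big)^{1/p}\in[0,\infty],$$

the infimum being taken over all couplings. We use Hoffman's theorem [9] in the following form. For every matrix $M$ there is a constant $H(M)$ such that, whenever $S=\{y:My\le a\}$ is nonempty,

$$d(y,S)\le H(M)\max_k\,(My-a)_k^+\qquad\text{for all }y.$$

By (A1), (A2) and duality, $D$ is a polytope, with vertices $v_1,\dots,v_l$, and $h(t)=\max_i\langle v_i,t\rangle$. Fix $L>0$ with $L\ge\operatorname{diam}D$. Put

$$\ell(t,v):=h(t)-\langle v,t\rangle\quad(v\in D),\qquad N_i:=\{t:\ell(t,v_i)=0\}.$$

The function $\ell(\cdot,v)$ is nonnegative and $L$-Lipschitz. Each $N_i$ is a polyhedral cone with interior points. Hoffman's theorem provides $H>0$, depending only on $D$, such that

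$$(2.1)\qquad d(t,N_i)\le H\,\ell(t,v_i).$$

Let $Z$ have distribution $\mu$. An *assignment* is a random vector $\xi$ with values in $\{v_1,\dots,v_l\}$, jointly distributed with $Z$. Probability spaces are enlarged when necessary. For example, two assignments can be realized together by making them conditionally independent given $Z$.

The vectors of conditional probabilities $\mathbb P(\xi=v_i\mid Z=\cdot)$ form a convex weak\* compact subset of $L^\infty(\mu)^l$, on which $\mathbb E\xi$ and $\mathbb E\langle\xi,Z\rangle$ are continuous. We have the familiar formula

$$(2.2)\qquad \Pi_\mu(\chi):=-\partial Q_\mu(\chi)=\{\mathbb E\xi:\ \ell(Z-\chi,\xi)=0\text{ a.s.}\}.$$

Indeed, the last set is convex and compact. Its support function at $y$ is $\mathbb E\max\{\langle v_i,y\rangle:Z-\chi\in N_i\}$, which equals $Q_\mu'(\chi;-y)$ by dominated convergence.

We begin with two lemmas for a linear first stage. A *dual pair* consists of an assignment $\xi$ and a vector $\lambda\ge0$ with

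$$c-A^T\mathbb E\xi+B^T\lambda=0.$$

For every dual pair and every $x\in C$,

$$(2.3)\qquad G_\mu(x)-\big(\mathbb E\langle\xi,Z\rangle-\langle\lambda,b\rangle\big)=\mathbb E\,\ell(Z-Ax,\xi)+\langle\lambda,b-Bx\rangle\ge0.$$

We call this number the *gap* at $x$. A dual pair is *optimal* if it maximizes $\mathbb E\langle\xi,Z\rangle-\langle\lambda,b\rangle$. It then minimizes the gap at every $x\in C$. By (2.2), $x\in\psi(\mu)$ holds if and only if some dual pair has zero gap at $x$. Such a pair is optimal and has zero gap on all of $\psi(\mu)$.

The *slope* at $x\in C$ is the least norm of a subgradient of $G_\mu$ plus the indicator function of $C$:

$$\operatorname{sl}_\mu(x):=\min\{\|c-A^Tu'+B^T\lambda'\|:\ u'\in\Pi_\mu(Ax),\ \lambda'\ge0,\ \langle\lambda',b-Bx\rangle=0\}.$$

In both lemmas, $K_0\ge1$ denotes a constant that depends only on $D$, $A$ and $B$.

**LEMMA 2.1.** *Let the first stage be linear and let $(\xi,\lambda)$ be an optimal dual pair. Then, for every $x\in C$,*

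$$\mathbb P\big(\ell(Z-Ax,\xi)>0\big)+\sum_{k:\,(Bx)_k<b_k}\lambda_k\le K_0\operatorname{sl}_\mu(x).$$

PROOF. Let $u',\lambda'$ attain the slope. Choose an assignment $\xi'$ with $\mathbb E\xi'=u'$ and $\ell(Z-Ax,\xi')=0$ a.s. Put $\Omega_{ij}:=\{\xi=v_i,\ \xi'=v_j\}$ and $p_{ij}:=\mathbb P(\Omega_{ij})$. Consider the following system in $(y,\eta)$:

$$\sum_{i,j}y_{ij}A^T(v_i-v_j)+B^T\eta=0,\qquad 0\le y_{ij}\le p_{ij},\qquad \eta_k\text{ between }0\text{ and }\lambda_k'-\lambda_k.$$

It has the solution zero. The point $((p_{ij}),\lambda'-\lambda)$ satisfies the bounds, and its residual in the equation is $c-A^Tu'+B^T\lambda'$. Hoffman's theorem therefore yields a solution with

$$(2.4)\qquad \sum_{i,j}(p_{ij}-y_{ij})+\sum_k|\lambda_k'-\lambda_k-\eta_k|\le K_0\operatorname{sl}_\mu(x).$$

On each $\Omega_{ij}$ of positive probability, replace $\xi$ by $\xi'$ with probability $y_{ij}/p_{ij}$, using an independent random draw. Replace $\lambda$ by $\lambda+\eta\ge0$. The result is again a dual pair, and its gap at $x$ differs from the old one by

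$$-\sum_{p_{ij}>0}\frac{y_{ij}}{p_{ij}}\,\mathbb E\big[\ell(Z-Ax,\xi)\mathbf 1_{\Omega_{ij}}\big]+\sum_k\eta_k(b-Bx)_k.$$

If $(Bx)_k<b_k$, then $\lambda'_k=0$ and hence $\eta_k\le0$. Thus every term is nonpositive, and optimality forces every term to vanish.

Consequently, $y_{ij}=0$ whenever $\ell(Z-Ax,\xi)$ is not a.s. zero on $\Omega_{ij}$. Likewise, $\eta_k=\lambda_k'=0$ whenever $(Bx)_k<b_k$. The assertion now follows from (2.4). □

**LEMMA 2.2.** *Let the first stage be linear, $\nu\in M_1$ and $x\in\psi(\nu)$. For every coupling $(Z,Z')$ of $\mu,\nu$ and every $\rho\ge0$ there is $x'\in C$ with*

$$\|x'-x\|\le K_0\rho,\qquad \operatorname{sl}_\mu(x')\le K_0\,\mathbb P(\|Z-Z'\|>\rho).$$

PROOF. Let $\mathcal N:=\{v_i-v_j:1\le i,j\le l\}$. If $\langle n,a\rangle\langle n,a'\rangle\ge0$ for all $n\in\mathcal N$, then

$$(2.5)\qquad h(t+a)+h(t+a')\le h(t)+h(t+a+a')\qquad\text{for all }t.$$

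To see this, let $v_i$ and $v_j$ attain the two maxima on the left. If $\langle v_i-v_j,a'\rangle\ge0$, the left side is at most $\langle v_j,t\rangle+\langle v_i,t+a+a'\rangle$. Otherwise $\langle v_i-v_j,a\rangle\le0$, and the same bound holds with $i$ and $j$ interchanged.

Let $Z'':=Z$ on $\{\|Z-Z'\|\le\rho\}$ and $Z'':=Z'$ elsewhere, and let $\nu''$ be its distribution. Then $\|Z''-Z'\|\le\rho$. Fix $y\in C$, put $w:=y-x$, and consider the system in $e$

$$\langle n,Ae\rangle\ge\min\{\langle n,Aw\rangle,L\rho\}\quad(n\in\mathcal N),\qquad (Be)_k\text{ between }0\text{ and }(Bw)_k.$$

It is solved by $w$, and zero violates it by at most $L\rho$. Hence it has a solution with $\|e\|\le K_0\rho$. The conditions on $Be$ give $x+e\in C$ and $y-e\in C$.

Since $\mathcal N=-\mathcal N$, we have $\langle n,Ae\rangle=\langle n,Aw\rangle$ if $|\langle n,Aw\rangle|\le L\rho$. We also have $L\rho\le\langle n,Ae\rangle\le\langle n,Aw\rangle$ if $\langle n,Aw\rangle>L\rho$. Therefore (2.5) applies to

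$$t=Z'-Ax,\qquad a=Z''-Z'-Ae,\qquad a'=Ae-Aw.$$

Taking expectations and adding the linear costs gives

$$G_{\nu''}(x+e)+G_\nu(y-e)\le G_\nu(x)+G_{\nu''}(y).$$

As $x\in\psi(\nu)$, we obtain $G_{\nu''}(x+e)\le G_{\nu''}(y)$. Since $y$ was arbitrary, a minimizer $x'$ of $G_{\nu''}$ on the compact set $\{x'\in C:\|x'-x\|\le K_0\rho\}$ belongs to $\psi(\nu'')$.

Finally, each function $\chi\mapsto h(z-\chi)-h(z''-\chi)$ is piecewise affine with gradients in $\mathcal N$. So $G_\mu-G_{\nu''}$ is Lipschitz with constant $\kappa:=L\|A\|\,\mathbb P(\|Z-Z'\|>\rho)$. Thus $x'$ minimizes $G_\mu+\kappa\|\cdot-x'\|$ on $C$, which gives $\operatorname{sl}_\mu(x')\le\kappa$. □

We return to general convex $g$ and $C$. The multipliers at $x\in C$ are the elements of

$$U(x):=\{u\in D:\ x\text{ minimizes }g(\cdot)-\langle u,A\,\cdot\rangle\text{ on }C\}.$$

This set does not involve the distribution. By the subdifferential sum rule,

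$$(2.6)\qquad x\in\psi(\nu)\iff U(x)\cap\Pi_\nu(Ax)\ne\emptyset.$$

For $u\in U(x)$ we define the nonincreasing function

$$\tau_{x,u}(\rho):=\inf\{d(u,\Pi_\mu(\chi)):\ \|\chi-Ax\|\le\rho\},\qquad\rho\ge0.$$

It is determined by the unperturbed function $Q_\mu$. The *backward error* of $x$ is

$$\mathcal E_p(\mu,x):=\inf\{\mathbf W_p(\mu,\nu):\ \nu\in M_1,\ x\in\psi(\nu)\}.$$

**THEOREM 2.3.** *Assume (A1)–(A3). There is $K\ge1$, depending only on $W$ and $q$, such that the following holds for every $x\in C$.*

(a) *If $\nu\in M_1$ and $x\in\psi(\nu)$, then there is $u\in U(x)$ such that every coupling of $\mu,\nu$ satisfies*

$$\mathbb P(\|Z-Z'\|>\rho)\ge K^{-1}\tau_{x,u}(K\rho)\qquad\text{for all }\rho\ge0.$$

(b) *For every $u\in U(x)$ there are $\nu\in M_1$ with $x\in\psi(\nu)$ and a coupling of $\mu,\nu$ such that*

$$\mathbb P(\|Z-Z'\|>K\rho)\le K\tau_{x,u}(\rho)\qquad\text{for all }\rho\ge0.$$

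*Consequently, for $1\le p<\infty$,*

$$(2.7)\qquad K^{-2}T_p(x)\le\mathcal E_p(\mu,x)\le K^2T_p(x),\qquad T_p(x):=\inf_{u\in U(x)}\Big(\int_0^\infty p\rho^{p-1}\tau_{x,u}(\rho)\,d\rho\Big)^{1/p}.$$

PROOF. For $u\in D$ consider the auxiliary problem

$$(2.8)\qquad \min\{\langle u,\chi\rangle+Q_\mu(\chi):\ \chi\in\mathbb R^s\}.$$

Its first stage is linear, and its slope at $\chi$ is $d(u,\Pi_\mu(\chi))$. Its dual pairs are the assignments with mean $u$. The associated constant $K_0$ depends only on $D$. Put $K:=\max\{K_0,HL\}$.

(a) Choose $u\in U(x)\cap\Pi_\nu(Ax)$. Then $Ax$ solves (2.8) with $\nu$ in place of $\mu$, and Lemma 2.2 gives the assertion.

(b) Assignments with mean $u$ exist because $u\in D$. By weak\* compactness, one of them, $\xi$, maximizes $\mathbb E\langle\xi,Z\rangle$. On $\{\xi=v_i\}$ let $Z'$ be the projection of $Z$ onto $Ax+N_i$. By (2.1),

$$(2.9)\qquad \|Z-Z'\|\le H\,\ell(Z-Ax,\xi),$$

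so the distribution $\nu$ of $Z'$ lies in $M_1$. Since $\ell(Z'-Ax,\xi)=0$, we have $u\in\Pi_\nu(Ax)$ and thus $x\in\psi(\nu)$.

If $\|\chi-Ax\|\le\rho$, then $\|Z-Z'\|\le H\ell(Z-\chi,\xi)+HL\rho$. Lemma 2.1, applied to (2.8), yields

$$\mathbb P(\|Z-Z'\|>HL\rho)\le\mathbb P(\ell(Z-\chi,\xi)>0)\le K_0\,d(u,\Pi_\mu(\chi)).$$

Taking the infimum over $\chi$ proves (b). Formula (2.7) follows from $\mathbb EY^p=\int_0^\infty p\rho^{p-1}\mathbb P(Y>\rho)\,d\rho$ for $Y\ge0$. □

For $p=1$ the answer can be expressed by a duality gap. Put

$$\Delta(x):=\inf_{u\in U(x)}\Big[\langle u,Ax\rangle+Q_\mu(Ax)-\inf_\chi\big(\langle u,\chi\rangle+Q_\mu(\chi)\big)\Big].$$

The bracket is the difference between $G_\mu(x)$ and the Lagrangian lower bound belonging to $u$. In particular, $\Delta(x)\ge G_\mu(x)-\varphi(\mu)$.

**PROPOSITION 2.4.** *Under (A1)–(A3), $L^{-1}\Delta(x)\le\mathcal E_1(\mu,x)\le H\Delta(x)$ for all $x\in C$.*

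PROOF. The function $J(u):=\max\{\mathbb E\langle\xi,Z\rangle:\mathbb E\xi=u\}$ is concave and upper semicontinuous on $D$. Moreover, $Q_\mu(\chi)=\max_{u\in D}(J(u)-\langle u,\chi\rangle)$. Conjugate duality gives $J(u)=\inf_\chi(\langle u,\chi\rangle+Q_\mu(\chi))$. Hence the bracket equals

$$\min\{\mathbb E\,\ell(Z-Ax,\xi):\ \mathbb E\xi=u\},$$

and the upper bound follows from (2.9).

Conversely, let $x\in\psi(\nu)$ and let $(Z,Z')$ be any coupling. By (2.6) and (2.2) there is an assignment with $\mathbb E\xi\in U(x)$ and $\ell(Z'-Ax,\xi)=0$ a.s. Then $\Delta(x)\le\mathbb E\,\ell(Z-Ax,\xi)\le L\,\mathbb E\|Z-Z'\|$. □

As in [11], $Q_\mu$ is called strongly convex on a convex set $V$ if $Q_\mu-\kappa\|\cdot\|^2$ is convex on $V$ for some $\kappa>0$.

**COROLLARY 2.5.** *Assume (A1)–(A3) and let $V\subset\mathbb R^s$ be convex. Then $Q_\mu$ is strongly convex on $V$ if and only if there is $L_0>0$ such that*

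$$\|Ax-Ax_*\|\le L_0\mathbf W_1(\mu,\nu)^{1/2}$$

*for every first stage $(g,C,A)$, every $\nu\in M_1$, and all $x_*\in\psi(\mu)$, $x\in\psi(\nu)$ with tenders in $V$.*

PROOF. Under strong convexity, comparison with the midpoint of $x$ and $x_*$, as in [11], gives

$$\tfrac\kappa2\|Ax-Ax_*\|^2\le G_\mu(x)-\varphi(\mu)\le\Delta(x)\le L\mathbf W_1(\mu,\nu).$$

For the converse, take $\chi,\chi_*\in V$ and $u\in\Pi_\mu(\chi_*)$. Problem (2.8) is solved by $\chi_*$, and for this problem $U(\chi)=\{u\}$. Hence

$$L_0^{-2}\|\chi-\chi_*\|^2\le\mathcal E_1(\mu,\chi)\le H\big(Q_\mu(\chi)-Q_\mu(\chi_*)+\langle u,\chi-\chi_*\rangle\big).$$

This is the subgradient form of strong convexity. □

Part (b) of the theorem also has a statistical use. Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$. If $\mu$ has a density, $\mathbf W_1(\mu,\mu_n)$ is at least of order $n^{-1/s}$ [7]. A far smaller ball around $\mu_n$ may already contain a distribution for which the true solution is optimal.

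**COROLLARY 2.6.** *Assume (A1)–(A3), let $x\in\psi(\mu)$, and let $Q_\mu$ be strongly convex near $Ax$. Then $\mathcal E_p(\mu_n,x)=O_P(n^{-(p+1)/(2p)})$. In particular, $\mathcal E_1(\mu_n,x)=O_P(1/n)$.*

PROOF. The directional derivatives of $h$ at $z-\chi$ depend only on the index set $\{i:z-\chi\in N_i\}$. The sets of $z$ on which this index set is fixed are intersections of boundedly many open or closed halfspaces. They form a Vapnik–Chervonenkis class, on which $\mu_n-\mu$ is uniformly $O_P(n^{-1/2})$ [17]. Hence $Q_{\mu_n}-Q_\mu$ has a Lipschitz constant $\varepsilon_n=O_P(n^{-1/2})$.

Take $u\in U(x)\cap\Pi_\mu(Ax)$ and form $\tau_{x,u}$ with $\mu_n$ in place of $\mu$. Then $\tau_{x,u}(0)\le\varepsilon_n$. Near $Ax$, the function $\langle u,\chi\rangle+Q_{\mu_n}(\chi)$ exceeds its value at $Ax$ by at least $\kappa\|\chi-Ax\|^2-\varepsilon_n\|\chi-Ax\|$. For small $\varepsilon_n$ it therefore has a minimizer within $2\varepsilon_n/\kappa$ of $Ax$, so that $\tau_{x,u}(2\varepsilon_n/\kappa)=0$. The integral in (2.7) is thus at most $\varepsilon_n(2\varepsilon_n/\kappa)^p$. □

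**REMARK 2.7.** The upper bound of Proposition 2.4 characterizes linear recourse. Let $h$ be the support function of an arbitrary compact convex set $D$, and suppose that the bound holds with one constant $H$ for all $\mu$ and all problems (2.8). Take the Dirac measure $\mu=\delta_t$, the decision $0$, and an extreme point $u$ of $D$.

Every element of $\Pi_\nu(0)$ is the mean of a selection of $\partial h(Z')$ [16]. So $u\in\Pi_\nu(0)$ forces $\nu$ to be concentrated on the normal cone $N$ of $D$ at $u$. It follows that $d(t,N)\le H(h(t)-\langle u,t\rangle)$ for all $t$.

The left side is the support function of the intersection of the unit ball with the tangent cone at $u$. Hence every tangent vector of length at most $1/H$ belongs to $D-u$. No other extreme point can then be closer to $u$ than $1/H$, and $D$ is a polytope.

**3. Growth conditions and moduli of continuity.** In this section, apart from the closing examples, (A1)–(A3) hold, the first stage is linear, and $\psi(\mu)$ is nonempty and bounded. We fix a polyhedron $\Xi\subset\mathbb R^s$ with $\mu(\Xi)=1$ and put $M_1(\Xi):=\{\nu\in M_1:\nu(\Xi)=1\}$. In this way perturbations can be required to respect known bounds and deterministic components of $z$. For $r>0$ let

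$$\sigma(r):=\inf\Big\{\frac{G_\mu(x)-\varphi(\mu)}{d(x,\psi(\mu))}:\ x\in C,\ d(x,\psi(\mu))\ge r\Big\}.$$

The function $\sigma$ is nondecreasing. By convexity, the quotient does not increase when $x$ moves towards its projection onto $\psi(\mu)$. By compactness, a finite value $\sigma(r)$ is therefore positive and is attained at distance exactly $r$.

**THEOREM 3.1.** *Under the assumptions of this section there are $K\ge1$, depending only on $D,A,B,\Xi$, and $\sigma_0>0$, depending on $P(\mu)$, such that the following holds for every $r>0$.*

(a) *If $\nu\in M_1$ and some $x\in\psi(\nu)$ has $d(x,\psi(\mu))\ge r$, then every coupling of $\mu,\nu$ satisfies*

$$\mathbb P(\|Z-Z'\|>r/K)\ge\sigma(r/2)/K.$$

(b) *If $\sigma(2r)<\sigma_0$, then there are $\nu\in M_1(\Xi)$, a point $x\in\psi(\nu)$ with $d(x,\psi(\mu))\ge r$, and a coupling of $\mu,\nu$ such that*

$$\|Z-Z'\|\le Kr\ \text{ a.s.},\qquad\mathbb P(Z\ne Z')\le K\sigma(2r).$$

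PROOF. (a) Apply Lemma 2.2 with $\rho=r/(2K_0)$. The resulting point $x'$ has distance at least $r/2$ from $\psi(\mu)$. The subgradient inequality gives $\operatorname{sl}_\mu(x')\ge\sigma(r/2)$, and the assertion follows.

(b) Fix a dual pair $(\xi,\lambda)$ with zero gap on $\psi(\mu)$. Let $\pi_0$ be the smallest positive number among the probabilities $\mathbb P(\xi=v_i)$ and the components $\lambda_k$. Put $\sigma_0:=\pi_0/(2K_0)$.

Choose $x_0\in C$ at distance $2r$ from $\psi(\mu)$ with $G_\mu(x_0)-\varphi(\mu)=2r\sigma(2r)$. Let $x$ minimize $G_\mu+2\sigma(2r)\|\cdot-x_0\|$ on $C$. Comparison with $x_0$ shows that $\|x-x_0\|\le r$. Hence

$$r\le d(x,\psi(\mu))\le3r,\qquad\operatorname{sl}_\mu(x)\le2\sigma(2r).$$

By Lemma 2.1,

$$(3.1)\qquad\mathbb P\big(\ell(Z-Ax,\xi)>0\big)+\sum_{k:\,(Bx)_k<b_k}\lambda_k\le2K_0\sigma(2r)<\pi_0.$$

This has two consequences. First, $\langle\lambda,b-Bx\rangle=0$. Second, whenever $\mathbb P(\xi=v_i)>0$, the event $\{\xi=v_i,\ Z-Ax\in N_i\}$ has positive probability. In that case the polyhedron $\Xi_i:=\Xi\cap(Ax+N_i)$ is nonempty.

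On $\{\xi=v_i\}$ let $Z'$ be the projection of $Z$ onto $\Xi_i$, and let $\nu$ be the distribution of $Z'$. By (3.1), $\mathbb P(Z\ne Z')\le2K_0\sigma(2r)$.

Let $x_*$ be the projection of $x$ onto $\psi(\mu)$. Almost surely, $Z\in\Xi$ and $\ell(Z-Ax_*,\xi)=0$. Hoffman's theorem gives a constant $H'$, depending only on $D$ and $\Xi$, with

$$\|Z-Z'\|\le H'\ell(Z-Ax,\xi)\le H'L\|A(x-x_*)\|\le3H'L\|A\|\,r.$$

Finally, $(\xi,\lambda)$ is a dual pair for $P(\nu)$ with zero gap at $x$. Thus $x\in\psi(\nu)$. □

To pass to metrics, let $\Phi$ be a functional on nonnegative random variables such that $\Phi(Y)\le\Phi(Y')$ whenever $\mathbb P(Y>\rho)\le\mathbb P(Y'>\rho)$ for all $\rho$. Let $\mathbf d(\mu,\nu)$ be the infimum of $\Phi(\|Z-Z'\|)$ over all couplings. Write $\Phi[r,t]$ for the value of $\Phi$ at a variable that equals $r$ with probability $\min\{t,1\}$ and is zero otherwise. The main instances are as follows (see [6], [16]).

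| Metric | $\Phi(Y)$ | $\Phi[r,t]$ for $t\le1$ |
|---|---|---|
| $\mathbf W_p$ | $(\mathbb EY^p)^{1/p}$ | $r\,t^{1/p}$ |
| Bounded Lipschitz, up to absolute factors | $\mathbb E\min\{Y,1\}$ | $t\min\{r,1\}$ |
| Total variation | $\mathbb P(Y>0)$ | $t$ |
| Prokhorov | $\inf\{\varepsilon:\mathbb P(Y>\varepsilon)\le\varepsilon\}$ | $\min\{r,t\}$ |

The inverse modulus of upper semicontinuity of $\psi$ at $\mu$ is

$$R(r):=\inf\{\mathbf d(\mu,\nu):\ \nu\in M_1(\Xi),\ d(x,\psi(\mu))\ge r\text{ for some }x\in\psi(\nu)\}.$$

Theorem 3.1 and the monotonicity of $\Phi$ give

$$(3.2)\qquad\Phi\big[r/K,\ \sigma(r/2)/K\big]\le R(r)\le\Phi\big[Kr,\ K\sigma(2r)\big].$$

The left inequality always holds, and the right one holds if $\sigma(2r)<\sigma_0$. If $\sigma(0+)=0$, both hold for all small $r$. Otherwise the minimum is sharp, and the left inequality already gives an upper Lipschitz estimate.

We call $\psi$ *upper Hölder at $\mu$ with exponent $\alpha$* if there are $L_0,\delta_0>0$ such that

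$$d(x,\psi(\mu))\le L_0\,\mathbf d(\mu,\nu)^\alpha$$

for all $\nu\in M_1(\Xi)$ with $\mathbf d(\mu,\nu)<\delta_0$ and all $x\in\psi(\nu)$.

**THEOREM 3.2.** *Under the assumptions of this section, let $\theta>1$ and $1\le p<\infty$. The following statements are equivalent.*

(i) *There is $\kappa>0$ such that $G_\mu(x)\ge\varphi(\mu)+\kappa\,d(x,\psi(\mu))^\theta$ for all $x\in C$ near $\psi(\mu)$.*

(ii) *$\psi$ is upper Hölder at $\mu$ with exponent $p/(p+\theta-1)$ in $\mathbf W_p$.*

(iii) *$\psi$ is upper Hölder at $\mu$ with exponent $1/\theta$ in the bounded Lipschitz metric.*

(iv) *$\psi$ is upper Hölder at $\mu$ with exponent $1/(\theta-1)$ in total variation.*

*If $\theta\ge2$, total variation may be replaced by the Prokhorov metric.*

PROOF. Statement (i) means that $\sigma(r)\ge\kappa r^{\theta-1}$ for small $r$. Since $R$ is nondecreasing, the upper Hölder property with exponent $\alpha$ means that $R(r)\ge\kappa'r^{1/\alpha}$ for small $r$ and some $\kappa'>0$. The left inequality of (3.2) and the table show that (i) implies each of the other statements.

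Conversely, assume (ii). For every small $r$, either $\sigma(2r)\ge\sigma_0$ or

$$Kr\,\big(K\sigma(2r)\big)^{1/p}\ge\kappa'r^{(p+\theta-1)/p}.$$

In both cases $\sigma(2r)$ is at least a fixed positive multiple of $r^{\theta-1}$, which is (i). For the bounded Lipschitz metric, argue in the same way with $\Phi[r,t]\le rt$. For the remaining two metrics, use $\Phi[r,t]\le t$. □

Thus the upper Hölder exponents in one Wasserstein metric determine those in all the others, and they do not depend on $\Xi$. We next treat the Hausdorff distance $d_H$. Let $\bar A$ be the matrix with rows $(c-A^Tv_i)^T$.

**COROLLARY 3.3.** *In the setting of Theorem 3.2, let $\Xi=\mathbb R^s$ and let $\mu$ have a finite $p$th moment. An estimate*

$$d_H(\psi(\mu),\psi(\nu))\le L_0\mathbf W_p(\mu,\nu)^{p/(p+\theta-1)}$$

*holds in a $\mathbf W_p$-neighbourhood of $\mu$ if and only if* (i) *holds and $\bar Ax$ is constant on $\psi(\mu)$.*

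PROOF. The objective $G_\nu(x)=\int\max_i\{\langle v_i,z\rangle+(\bar Ax)_i\}\,\nu(dz)$ depends on $x$ only through $\bar Ax$.

Assume the two conditions. By [11, Proposition 2.1], $\psi(\nu)\neq\emptyset$ when $\mathbf W_1(\mu,\nu)$ is small. For $x\in\psi(\nu)$, the set $\{y\in C:\bar Ay=\bar Ax\}$ is contained in $\psi(\nu)$. By Hoffman's theorem, its distance from any $x_*\in\psi(\mu)$ is at most a constant times

$$\|\bar Ax-\bar Ax_*\|\le\|\bar A\|\,d(x,\psi(\mu)).$$

Theorem 3.2 now gives the estimate.

Conversely, the estimate implies (i) by Theorem 3.2. Suppose that $(\bar Ax)_i$ is not constant on $\psi(\mu)$. Since the cone $N_i$ has interior points, there is $z_0$ with $z_0-A\psi(\mu)\subset N_i$. The Lipschitz function $F(x):=\langle c,x\rangle+h(z_0-Ax)$ is then not constant on $\psi(\mu)$.

For $\nu_\varepsilon:=(1-\varepsilon)\mu+\varepsilon\delta_{z_0}$ we have $G_{\nu_\varepsilon}=(1-\varepsilon)G_\mu+\varepsilon F$. Hence $F\le\min_{\psi(\mu)}F$ on $\psi(\nu_\varepsilon)$. A maximizer of $F$ on $\psi(\mu)$ therefore stays at least a fixed positive distance from $\psi(\nu_\varepsilon)$. This contradicts the estimate, because $\mathbf W_p(\mu,\nu_\varepsilon)\to0$. □

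If $D$ has interior points, the condition on $\bar A$ says that the optimal tender is unique. In that case, taking $p=1$ and $\theta=2$, the conclusion of [11, Theorem 2.4] holds exactly when the optimal tender is unique and the objective grows quadratically.

For $\mathbf W_1$ one can also describe which points occur as perturbed solutions.

**PROPOSITION 3.4.** *Under the assumptions of this section, every $x\in\psi(\nu)$, $\nu\in M_1$, satisfies $G_\mu(x)\le\varphi(\mu)+L\mathbf W_1(\mu,\nu)$. Conversely, there is $K_1$, depending on $P(\mu)$, with the following property. If $x\in C$ and $G_\mu(x)\le\varphi(\mu)+\varepsilon$, then there are $\nu\in M_1$ and $x'\in\psi(\nu)$ with*

$$\mathbf W_1(\mu,\nu)+\|x-x'\|\le K_1\varepsilon.$$

PROOF. The first assertion follows from Proposition 2.4. For the second, fix a dual pair with zero gap on $\psi(\mu)$. By (2.3), its gap at $x$ is at most $\varepsilon$. Hoffman's theorem, applied to the nonempty face $\{y\in C:\langle\lambda,b-By\rangle=0\}$, gives a point $x'$ of this face with $\|x-x'\|\le K_2\varepsilon$. Here $K_2$ depends only on $B$ and $\lambda$.

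On $\{\xi=v_i\}$ let $Z'$ be the projection of $Z$ onto $Ax'+N_i$. For the distribution $\nu$ of $Z'$, the gap at $x'$ vanishes. By (2.1),

$$\mathbb E\|Z-Z'\|\le H\,\mathbb E\,\ell(Z-Ax',\xi)\le H(1+L\|A\|K_2)\,\varepsilon.\qquad\square$$

**REMARK 3.5.** Optimality of the exponent $1/2$ was shown in [11] by a one-dimensional example. That behaviour is in fact the rule. Suppose that $Q_\mu$ has a locally Lipschitz gradient. By (2.2) and (2.3), $\nabla G_\mu$ has a constant value $a$ on $\psi(\mu)$. The face of $C$ on which $\langle a,\cdot\rangle$ is minimal contains $\psi(\mu)$.

Unless the two sets coincide, this face contains points at every small distance $r$ from $\psi(\mu)$, and their excess cost is $O(r^2)$. Then $\sigma(r)=O(r)$, and (3.2) excludes every exponent larger than $p/(p+1)$ in $\mathbf W_p$.

**REMARK 3.6.** Theorem 3.1(b) moves one solution. If $\Xi=\mathbb R^s$ and $u:=\mathbb E\xi$ is an interior point of $D$, an arbitrarily small further change moves all of them. In the notation of that proof,

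$$G_{\delta_{Ax}}(y)-G_{\delta_{Ax}}(x)=\ell(Ax-Ay,u)+\langle\lambda,b-By\rangle.$$

For $0<\varepsilon<1$, the solution set belonging to $(1-\varepsilon)\nu+\varepsilon\delta_{Ax}$ is therefore

$$\{y\in C:\ Ay=Ax,\ \langle c,y\rangle=\langle c,x\rangle\}.$$

The set $\psi(\mu)$ is a union of sets of this form. By Hoffman's theorem, $d(x,\psi(\mu))$ is at most a constant times $d(y,\psi(\mu))$ for each such $y$. So in this case no rule for breaking ties avoids a displacement of order $r$.

We close with two examples that delimit Theorem 3.2. The first shows that, for a nonlinear first stage, the growth function must give way to the functions $\tau_{x,u}$ of Theorem 2.3.

**EXAMPLE 3.7.** Let $s=m=1$, $h(t)=|t|$, $A=1$, $C=\mathbb R$ and $g(x)=x^2/2$. For $k\ge1$ let $\mu$ have density $\frac k2|z|^{k-1}$ on $[-1,1]$. Then $\psi(\mu)=\{0\}$, and near zero the objective grows exactly quadratically for every $k$.

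On $[-1,1]$ we have $\Pi_\mu(\chi)=\{-\operatorname{sgn}(\chi)|\chi|^k\}$ and $U(x)=\{x\}$. For small $x>0$, the function $\tau_{x,x}$ is at most $2x$, is at least $x/2$ on $[0,x^{1/k}/2]$, and vanishes beyond $2x^{1/k}$. By (2.7), $\mathcal E_p(\mu,x)$ is of order $x^{1/p+1/k}$. The exact Hölder exponent in $\mathbf W_1$ is thus $k/(k+1)$, which varies with $k$.

**EXAMPLE 3.8.** Allow the recourse cost to be random, and minimize $\mathbb E[q(x-z)^+]$ over $0\le x\le1$. Let $(q,z)=(t,t)$ with $t$ uniform on $[0,1]$. The objective is $x^3/6$, so quadratic growth fails.

For any distribution of $(q',z')$ on $[0,1]^2$ the objective is nondecreasing. Hence $x>0$ can be optimal only if, almost surely, $q'=0$ or $z'\ge x$. Such a distribution has $\mathbf W_1$-distance at least

$$\int_0^x\min\{t,x-t\}\,dt=x^2/4$$

from the original one. The solution set is therefore upper Hölder with exponent $1/2$, although the objective does not grow quadratically.
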